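# OPTIMAL HYPOTHESIS TESTING IN LARGE-SCALE FUNCTIONAL LINEAR REGRESSION BEYOND THE ROOT-$n$ BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract:** We test whether an arbitrary set of coefficient functions vanishes in a functional linear regression with possibly exponentially many predictors. Xue and Yao (2021) proved that a bootstrapped decorrelated score test attains its nominal size uniformly over all levels. We construct a test with this property under much weaker growth conditions, and without sparsity of the decorrelating matrix. The test also attains the minimax separation rate for whole functions. Both properties persist at sparsity levels where individual coefficients cannot be estimated at the root-$n$ rate. For hypotheses of every size, we determine how many nuisance functions can be present before the separation rate deteriorates. This threshold has three regimes. We locate it up to constants in two of them, and up to a factor $(\log n)^{1/2}$ in the third.

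**Key words and phrases:** Decorrelation, functional data, high dimensions, minimax testing, multiplier bootstrap.

## 1. Introduction

Functional linear regression (FLR) relates a scalar response to a random curve through an unknown coefficient function. For a single predictor, estimation rates were found by Hall and Horowitz (2007), and optimal tests by Hilgert, Mas and Verzelen (2013) and Lei (2014). When many curves are recorded for each subject, one arrives at the large-scale FLR

$$Y_i=\sum_{j=1}^{p}\int_T X_{ij}(t)\beta_j(t)\,dt+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The observations are centered and independent and identically distributed (i.i.d.), and at most $q\ge1$ of the $\beta_j$ are nonzero. Given any $\mathcal H\subseteq\{1,\dots,p\}$ of size $h\ge1$, we consider

$$H_0:\ \beta_j=0\quad\text{for all } j\in\mathcal H. \tag{1.2}$$

Building on Ning and Liu (2017), Xue and Yao (2021, Theorem 2) showed that a bootstrapped decorrelated score test of (1.2) has asymptotic size $\alpha$, uniformly in $\alpha$. Their conditions require $\log p=o(n^{1/9})$ and a sparse decorrelating matrix. With their recommended tuning, they also require $q=o(n^{1/4})$. They do not analyze power.

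Xue and Yao (2024) and Xue and Zhang (2026) extended the size guarantee to heterogeneous errors and generalized responses. Jin and Jiang (2024) obtained local power through recovery of the nuisance support. Related results concern groups of coefficients (Mitra and Zhang (2016)), additive components (Gregory, Mammen and Wahl (2021)), and root-$n$ estimation of scalar functionals (Javanmard and Montanari (2014); Cai and Guo (2017); Bradic et al. (2019)). The group theory requires $o(n^{1/2})$ active scalar coefficients. For functions of smoothness $r$, truncated at the usual $n^{1/(2r+1)}$ terms, this means $q=o(n^{1/2-1/(2r+1)})$. To our knowledge, the limits of testing (1.2) have not been determined.

To describe our contribution, put $L=\log(np)$, $\ell=\log(2h)$, and

$$\rho_n^2=\Big(\frac{\sqrt\ell}{n}\Big)^{\frac{4r}{4r+1}}+\frac{\ell}{n},\qquad
b_n=n^{-1+\frac1{4r}}+\Big(\frac{\sqrt L}{n}\Big)^{\frac{4r}{4r+1}}+\frac Ln. \tag{1.3}$$

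Let $\bar b_n$ be $b_n$ with its first term multiplied by $(\log n)^{1/2}$. The rate $\rho_n$ cannot be improved even without nuisance functions; it is familiar from sparse additive models (Kotekal and Gao (2023)). We prove that it is attainable in (1.1) if $q\bar b_n=O(\rho_n)$, and unattainable if $qb_n/\rho_n\to\infty$. This result allows $\log p=o(n)$.

For bounded $h$, our bootstrap test has asymptotically exact size and attains the rate $\rho_n$ whenever $q\bar b_n=o(\rho_n)$. When $p$ is polynomial in $n$, this reads

$$q=o\big\{n^{\frac12+\frac1{8r+2}-\frac1{4r}}(\log n)^{-1/2}\big\}. \tag{1.4}$$

In the upper part of this range, root-$n$ estimation of a single coefficient is impossible (Remark 3). Arguments based on coordinatewise asymptotic normality therefore cannot reach (1.4).

Our results concern statistical limits. The procedure uses exhaustive searches and known bounds on sparsity, smoothness, and moments. It does not run in polynomial time, and we report no numerical study. Proofs are in the Appendix.

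## 2. Estimation by Two-Stage Decorrelation

Fix an orthonormal basis $\{\phi_k\}$ of $L^2(T)$ and scales $\omega_{jk}>0$, summable in $k$. The natural scales are the variances of $\int X_j\phi_k$. Set

$$\xi_{jk}=\omega_{jk}^{-1/2}\int_T X_j\phi_k,\qquad \gamma_{jk}=\omega_{jk}^{1/2}\int_T\beta_j\phi_k,\qquad\gamma_j=(\gamma_{jk})_{k\ge1},$$

so that $Y=\sum_{j,k}\xi_{jk}\gamma_{jk}+\epsilon$. We write $\|\cdot\|$ for the Euclidean or operator norm. For fixed $r\ge2$ and $\kappa\ge7$, we assume the following.

**(A1)** For every unit array $v$, $E\exp(\langle v,\xi\rangle^2/\kappa^2)\le2$ and $E\langle v,\xi\rangle^2\ge\kappa^{-2}$.

**(A2)** $E(\epsilon\mid X)=0$, $E(\epsilon^2\mid X)\ge\kappa^{-2}$, and $E\{\exp(\epsilon^2/\kappa^2)\mid X\}\le2$.

**(A3)** At most $q$ of the $\gamma_j$ are nonzero, and $\sum_k k^{2r}\gamma_{jk}^2\le\kappa^2$ for every $j$.

Under (A1), $\|\gamma_j\|^2\asymp\mathrm{var}(\int X_j\beta_j)$, so $\|\gamma_j\|$ is the prediction norm of $\beta_j$ up to constants. Unless stated otherwise, constants depend only on $(\kappa,r)$. Upper bounds hold along every sequence of distributions satisfying (A1)–(A3), and hence uniformly. We abbreviate "with probability tending to one" to w.h.p.

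**Remark 1.** Condition (A1) imposes joint sub-Gaussianity and eigenvalue bounds at all frequencies. In this respect it is stronger than the conditions of Xue and Yao (2021). On the other hand, the errors may be heteroscedastic and the inverse covariance may be dense. Unknown variances $\omega_{jk}$, $k\le n$, can be replaced by sample moments from a reserved half of the data. If $L=o(n)$, these are all correct within a factor of two w.h.p., so the conditions hold with $2\kappa$, given that half.

Suppose that

$$q\le n^{1/2},\qquad qL=o(n). \tag{2.1}$$

Let $K_0,\dots,K_3$ be sufficiently large constants, chosen in this order, and put

$$s=\big\lceil(n/\sqrt\ell)^{2/(4r+1)}+K_0\ell\big\rceil,\qquad k_D=s+q(D+L),\qquad t_D=(k_Dk_0)^{1/2}/n.$$

Then $n\rho_n^2\asymp(s\ell)^{1/2}$ and $s^{-r}\le\rho_n$. A *level* is a power of two $D\le n/q$, and $\bar D$ is the largest level. Let $d_1$ and $d_2$ be the smallest levels not below $n^{1/(2r)}$ and $(n/\sqrt L)^{2/(4r+1)}$, respectively. For large $n$,

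$$d_2\le d_1\le2n^{1/4},\quad s\lesssim d_1+L,\quad qs=o(n),\quad k_{\bar D}\le2n,\quad \zeta^2:=k_{d_1}/n\to0. \tag{2.2}$$

Let $x$ and $\gamma$ be the vectors of all $\xi_{jk}$ and $\gamma_{jk}$ with $k\le\bar D$, and let $\Sigma=E(xx^\top)$. Let $E_j$ be the $p\bar D\times s$ selection matrix with $E_j^\top\gamma=(\gamma_{j1},\dots,\gamma_{js})^\top$. Denote by $\Pi_{U,D}$ the projection onto the coordinates with $j\in U$ and $k\le D$, and put

$$\|A\|_{(D)}=\max_{|U|\le2q}\|\Pi_{U,D}A\|.$$

A *net* is a fixed $1/4$-net of a unit sphere, with at most $9^k$ points in dimension $k$. Let $\mathcal U$ be the net in $\mathbb R^s$. Let $\mathcal N_D$ be the union of the nets in the ranges of $\Pi_{U,D}$ over $|U|=\min(2q,p)$.

The estimator uses five folds of size $N=\lfloor n/10\rfloor$. Write $\mathbb P_a$ for the average over fold $a$, and $\hat\Sigma_a=\mathbb P_a(xx^\top)$. Appendix A gives an algorithm that maps a matrix $E$ and a fold to an approximate solution $M(E)$ of $\Sigma M=E$.

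**Step 1 (decorrelation).** For $j\in\mathcal H$, compute $M_j=M(E_j)$ from fold 1. Put $A_j=E_j-\hat\Sigma_2M_j$ and $\tilde A_j=E_j-\hat\Sigma_3M_j$.

**Step 2 (screening).** At level $D$, flag a set $U$ with $|U|\le q$ if $\|A_j^\top\Pi_{U,D}\tilde A_j\|>K_2t_D$. At each level, take a maximal family of disjoint flagged sets. Let $\mathcal C_j$ be the union of all these sets.

**Step 3 (directional pilot).** Let $\mathcal V_0=\mathcal N_{d_1}$. With $j\in\mathcal H$, $u\in\mathcal U$, and $|U|\le2q$, define

- $\mathcal V_1$ as the set of normalized nonzero vectors $\Pi_{U,d_1}A_ju$ with $U\subseteq\mathcal C_j$;
- $\mathcal V_2$ as the set of normalized nonzero vectors $\Pi_{U,d_2}A_ju$.

Put $\nu_0=k_{d_1}$, $\nu_1=s+q\log n$, and $\nu_2=k_0$. Compute $M(v)$ from fold 4 for every $v$ in these three sets. Let $\gamma^\dagger$ be any vector satisfying (A3) and

$$\big|\mathbb P_5\{M(v)^\top x\,(Y-x^\top\gamma^\dagger)\}\big|\le K_3(\nu_a/n)^{1/2},\qquad v\in\mathcal V_a,\quad a=0,1,2. \tag{2.3}$$

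If there is none, take $\gamma^\dagger=0$.

**Step 4 (correction).** With $P_j=\Pi_{\mathcal C_j,d_1}+\Pi_{\mathcal C_j^c,d_2}$, put

$$\hat\gamma_j=M_j^\top\mathbb P_2(xY)+A_j^\top P_j\gamma^\dagger.$$

The first term of $\hat\gamma_j$ has bias $-A_j^\top\gamma$. As in higher-order bias correction (Robins et al. (2008)), we estimate this bias more accurately than a generic pilot permits. Step 3 makes the pilot accurate in the directions of $A_j$. Step 2 isolates polynomially many strong confounders, whose multiplicity then costs $\log n$ rather than $\log p$.

**Theorem 1.** *Assume (A1)–(A3) and (2.1). Put $W_j=M_j^\top\mathbb P_2(x\epsilon)$ and $\tau_n=q\bar b_n+n^{-5/8}$. Then, w.h.p., $\|\gamma^\dagger-\gamma\|\lesssim\zeta$ and*

$$\hat\gamma_j=E_j^\top\gamma+W_j+R_j,\qquad\max_{j\in\mathcal H}\|R_j\|\lesssim\tau_n.$$

The bound controls the Euclidean norm of all $s$ remainder coordinates together. This is what allows $\tau_n\gg n^{-1/2}$ in the next section.

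## 3. Bootstrapped Test for a General Hypothesis

Apply Section 2 to each half of the sample, and mark the outputs by superscripts $(1)$ and $(2)$. Following the cross-statistic idea of Kim and Ramdas (2024), the first half chooses a direction for the second:

$$\hat u_j=\hat\gamma_j^{(1)}/\|\hat\gamma_j^{(1)}\|,\qquad\hat T_j=N^{1/2}\hat u_j^\top\hat\gamma_j^{(2)},\qquad j\in\mathcal H.$$

If $\hat\gamma_j^{(1)}=0$, any unit vector is used. For $i$ in fold 2 of the second half, put

$$z_{ij}=x_i^\top M_j^{(2)}\hat u_j,\qquad \hat T_{e,j}=N^{-1/2}\sum_i e_iz_{ij}(Y_i-x_i^\top\gamma^{\dagger(1)}),$$

where the $e_i$ are independent standard normal multipliers. Let $P_e$ denote probability given the data, and let $c_B(\alpha)$ be the $(1-\alpha)$-quantile of $\|\hat T_e\|_\infty$ under $P_e$. We reject (1.2) if $\|\hat T\|_\infty>c_B(\alpha)$. Let $\mathcal F$ be generated by the first half and fold 1 of the second half.

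**Theorem 2.** *Assume (A1)–(A3) and*

$$nq^2\bar b_n^2\{(\ell/s)^{1/2}+\ell^2/s\}\to0,\qquad\ell^5=o(n). \tag{3.1}$$

1) *Under $H_0$, $\sup_t|P(\|\hat T\|_\infty\le t\mid\mathcal F)-P_e(\|\hat T_e\|_\infty\le t)|\to0$ in probability, and*
$$\sup_{\alpha\in(0,1)}\big|P\{\|\hat T\|_\infty>c_B(\alpha)\}-\alpha\big|\to0.$$

2) *If $\max_{j\in\mathcal H}\|\gamma_j\|/\rho_n\to\infty$, the power tends to one at every fixed level.*

For bounded $h$, (3.1) is equivalent to $q\bar b_n=o(\rho_n)$. If $q$ is also bounded, it permits $\log p=o(n^{(2r+1)/(4r+1)})$, which goes beyond $n^{1/2}$. For bounded $q$ and arbitrary $\mathcal H$, it permits $\log p=o(n^{1/5})$.

**Remark 2.** The growth conditions of Xue and Yao (2021) imply (3.1). In their notation, $a>1$ governs the decay of the variances, and $\delta>a+1$ is the smoothness of the $\beta_j$. Thus (A3) holds with $r=\delta$, and with $r=\delta+a/2$ if $\omega_{jk}\asymp k^{-a}$. With their recommended constraint radius of order $q$, the last two entries of their condition (B1) give

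$$q^2L^{3/2}n^{-1/2}(qn^{1/2})^{(a+1)/\delta}\to0. \tag{3.2}$$

Since $\bar b_n\lesssim Ln^{-1+1/(4\delta)}$, it follows that $nq^2\bar b_n^2\ell\to0$. The factor in braces in (3.1) is $O(\ell)$, and their dimension condition gives $\ell^5=o(n)$. Moreover, (3.2) forces $q=o(n^{(\delta-a-1)/(4\delta+2a+2)})$. For $\omega_{jk}\asymp k^{-2}$ and $\delta=4$, this exponent is $1/22\approx0.045$, whereas the exponent in (1.4) is $199/420\approx0.474$.

## 4. Optimality of the Sparsity Threshold

Let $\rho_n^*$ be the minimax separation over the class (A1)–(A3). That is, $\rho_n^*$ is the infimum of all $t$ for which some test of $H_0$ against $\max_{j\in\mathcal H}\|\gamma_j\|\ge t$ has maximal type I and type II errors summing to at most $1/2$.

**Theorem 3.** *Assume (2.1), and let $\mathcal H$ be arbitrary.*

1) *We have $\rho_n^*\lesssim\rho_n+q\bar b_n$.*

2) *If $q\ge2$ and $p\ge n^4$, then*
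$$\rho_n^*\gtrsim\rho_n+q\big\{(\sqrt L/n)^{4r/(4r+1)}+L/n\big\}.$$

3) *If, in addition, $qb_n/\rho_n\to\infty$, then $\rho_n^*/\rho_n\to\infty$.*

*Parts 2) and 3) hold already for Gaussian predictors with independent Gaussian errors.*

The sparsity threshold is therefore $\rho_n/b_n$, with the following regimes.

| Range of $L$ | Order of the threshold |
|---|---|
| $L\le n^{1/(8r^2)}$ | $\rho_n\,n^{1-1/(4r)}$ |
| $n^{1/(8r^2)}\le L\le n^{1/(2r+1)}$ | $\rho_n\,(n/\sqrt L)^{4r/(4r+1)}$ |
| $L\ge n^{1/(2r+1)}$ | $\rho_n\,n/L$ |

Since $\rho_n^2\le b_n$, the threshold is $o(n^{1/2})$, so the restriction $q\le n^{1/2}$ does not affect it. If $L\ge n^{1/(8r^2)}\log^2n$, parts 1) and 2) give the full rate $\rho_n^*\asymp\rho_n+qb_n$.

Three questions remain open. For smaller $L$, we do not know whether the factor $(\log n)^{1/2}$ is needed, nor the exact rate above the threshold. For growing $h$, exact bootstrap calibration uses the stronger condition (3.1), which we do not claim is necessary.

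**Remark 3.** The proof of part 2) gives two indistinguishable mixtures, one with $\gamma_{j1}=0$ and one with $\gamma_{j1}\gtrsim qn^{-4r/(4r+1)}$. Hence $\gamma_{j1}$ has no uniformly root-$n$ consistent estimator once $q\gg n^{1/2-1/(4r+1)}$. The exponent in (1.4) is strictly larger.

# Appendix

## A. Decorrelation Algorithm

We use the following standard facts (Vershynin (2018)). A product of two sub-Gaussian variables is sub-exponential. A vector or operator norm is at most twice the maximum of the corresponding linear or bilinear form over nets. By Bernstein's inequality, if $V_1,\dots,V_N$ are martingale differences with conditional sub-exponential norms at most $\sigma$, then for $0<y\lesssim n$,

$$P\Big\{\Big|N^{-1}\sum_iV_i\Big|>C\sigma(y/n)^{1/2}\Big\}\le2e^{-y}. \tag{A.1}$$

Note also that $\kappa^{-2}I\preceq\Sigma\preceq\kappa^2I$.

The algorithm is an exponential-weights form of approachability (Blackwell (1956); Cesa-Bianchi and Lugosi (2006)). Sequential decorrelation was used for a different purpose by Deshpande et al. (2018).

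Let $E$ have $s'\le s$ columns and $\|E\|\le1$. Let $\mathcal E_D$ be the product of $\mathcal N_D$ with the net in $\mathbb R^{s'}$, so that $|\mathcal E_D|\le e^{5k_D}$. Put $\eta_D=K_1^{-1}(k_D/n)^{1/2}$ and $S_0=0$. For $t=1,\dots,N$, form

$$G_t=\sum_D\sum_{(v,u)\in\mathcal E_D}\eta_D\exp\{\eta_Dv^\top S_{t-1}u-(6+t/n)k_D\}\,vu^\top.$$

With the thin singular value decomposition $G_t=U_t\Lambda_tV_t^\top$, set

$$H_t=\kappa^2U_tV_t^\top,\qquad S_t=S_{t-1}+E-x_tx_t^\top H_t.$$

The output is $M(E)=N^{-1}\sum_tH_t$, and $\|M(E)\|\le\kappa^2$.

**Lemma 1.** *Let $E$ be fixed, and let $\hat\Sigma$ come from an independent fold. For each constant $C_0$, there is a constant $C$ such that, for each level $D$, with probability at least $1-5e^{-C_0k_D}$,*

$$\|E-\Sigma M(E)\|_{(D)}+\|E-\hat\Sigma M(E)\|_{(D)}\le C(k_D/n)^{1/2}.$$

*Proof.* Define

$$\Phi_t=\sum_D\sum_{(v,u)\in\mathcal E_D}\exp\{\eta_Dv^\top S_tu-(6+t/n)k_D\}.$$

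Then $\Phi_0\le1$. Given the past, $v^\top(E-x_tx_t^\top H_t)u$ has bounded sub-exponential norm. For large $K_1$, its conditional moment generating function at $\eta_D$ is therefore at most

$$1+\eta_Dv^\top(E-\Sigma H_t)u+k_D/n.$$

Hence the conditional mean of $\Phi_t$ is at most $\Phi_{t-1}+\mathrm{tr}\{G_t^\top(E-\Sigma H_t)\}$. The last term is nonpositive, because

$$\mathrm{tr}(G_t^\top E)\le\mathrm{tr}\,\Lambda_t\le\kappa^2\mathrm{tr}(\Lambda_tU_t^\top\Sigma U_t)=\mathrm{tr}(G_t^\top\Sigma H_t).$$

By Markov's inequality, $\Phi_N\le e^{C_0k_D}$ except with probability $e^{-C_0k_D}$. On this event, $v^\top S_Nu/N\lesssim(k_D/n)^{1/2}$ throughout $\mathcal E_D$. Now

$$E-\Sigma M(E)=S_N/N+N^{-1}\sum_t(x_tx_t^\top-\Sigma)H_t.$$

Apply (A.1) with $y=(C_0+5)k_D$ to the last sum and to $(\hat\Sigma-\Sigma)M(E)$, at each point of $\mathcal E_D$. A union bound and the net inequality complete the proof. ∎

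## B. Proof of Theorem 1

All bounds below hold w.h.p., simultaneously in their indices. Put $B_j=E_j-\Sigma M_j$. Since $h\le e^{L}$, Lemma 1 gives

$$\|A_j\|_{(D)}+\|B_j\|_{(D)}\lesssim(k_D/n)^{1/2}. \tag{B.1}$$

*Screening.* For $\Pi=\Pi_{U,D}$ with $|U|\le q$, write

$$A_j^\top\Pi\tilde A_j-B_j^\top\Pi B_j=(A_j-B_j)^\top\Pi B_j+A_j^\top\Pi(\tilde A_j-B_j).$$

Evaluate both terms on $\mathcal U\times\mathcal U$. There are at most $e^{Ck_0}$ choices of $j,U,D$ and net points. Apply (A.1) to the first term given fold 1, and to the second given folds 1 and 2. With (B.1), this yields

$$\|A_j^\top\Pi\tilde A_j-B_j^\top\Pi B_j\|\lesssim(k_D/n)^{1/2}(k_0/n)^{1/2}=t_D.$$

For large $K_2$, a flagged set thus has $\|\Pi B_j\|_F^2\ge t_D\ge s/n$. Since $\|B_j\|_F^2\lesssim s$, each level contributes $O(n)$ disjoint flagged sets, so $|\mathcal C_j|\le n^2$. By maximality, no set disjoint from $\mathcal C_j$ is flagged. Hence

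$$\|\Pi_{U,D}B_j\|^2\lesssim t_D\qquad\text{if } |U|\le q,\ U\cap\mathcal C_j=\emptyset. \tag{B.2}$$

The bound on $|\mathcal C_j|$ also gives $\log|\mathcal V_a|\lesssim\nu_a\le k_{d_1}$ for $a=0,1,2$.

*The pilot.* Write $Y=x^\top\gamma+\epsilon+\varrho$. The truncation error $\varrho$ has sub-Gaussian norm $O(q^{1/2}\bar D^{-r})=O(n^{-3/4})$. By (A.1), applied given folds 1–4, $\gamma$ satisfies (2.3) if $K_3$ is large. Thus $\Delta=\gamma^\dagger-\gamma$ satisfies

$$|M(v)^\top\hat\Sigma_5\Delta|\lesssim(\nu_a/n)^{1/2},\qquad v\in\mathcal V_a.$$

Lemma 1, applied given folds 1–3 with a large $C_0$, gives $\|v-\hat\Sigma_5M(v)\|_{(D)}\lesssim(k_D/n)^{1/2}$ for all these $v$ and all $D\ge d_1$.

The vector $\Delta$ involves at most $2q$ functions. Its part with $D/2<k\le D$ has norm $O(q^{1/2}D^{-r})$. Since $k_D/D$ is decreasing, summing over levels gives

$$\sum_{D>d_1}(k_D/n)^{1/2}q^{1/2}D^{-r}\lesssim\zeta(q/n)^{1/2}\le\zeta^2. \tag{B.3}$$

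Let $\Delta_0$ be the part of $\Delta$ with $k\le d_1$. The preceding bounds show that

$$|v^\top\Delta|\lesssim(\nu_a/n)^{1/2}+\zeta\|\Delta_0\|+\zeta^2,\qquad v\in\mathcal V_a.$$

Maximizing over $\mathcal V_0$ and using $\zeta\to0$ gives $\|\Delta_0\|\lesssim\zeta$. Therefore

$$\|\Delta\|\lesssim\zeta,\qquad|v^\top\Delta|\lesssim(\nu_a/n)^{1/2}+\zeta^2\quad(v\in\mathcal V_a). \tag{B.4}$$

*The remainder.* By the definition of $A_j$,

$$R_j=A_j^\top P_j\Delta-A_j^\top(I-P_j)\gamma+M_j^\top\mathbb P_2(x\varrho).$$

The last term has norm $O(n^{-3/4})$, by a bound on its mean and (A.1).

For the first term, split the functions in the support of $\Delta$ into those inside and outside $\mathcal C_j$. For $u\in\mathcal U$, the two corresponding parts of $P_jA_ju$ are multiples of elements of $\mathcal V_1$ and $\mathcal V_2$. By (B.1) and (B.4),

$$\|A_j^\top P_j\Delta\|\lesssim\zeta(\nu_1/n)^{1/2}+t_{d_2}+\zeta^3. \tag{B.5}$$

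In the second term, functions in $\mathcal C_j$ contribute $O\{\zeta(q/n)^{1/2}\}$, by (B.1) and (B.3). Let $y_D$ be the part of $\gamma$ with $D/2<k\le D$ on the remaining functions. At each level there are at most $2^q$ possible vectors $y_D$. Hence (A.1) gives

$$\|(A_j-B_j)^\top y_D\|\lesssim(k_0/n)^{1/2}\|y_D\|\le t_D^{1/2}\|y_D\|.$$

By (B.2), these functions contribute at most a constant times

$$\sum_{D>d_2}t_D^{1/2}q^{1/2}D^{-r}\lesssim(t_{d_2}\,qd_2^{-2r})^{1/2}\lesssim t_{d_2}.$$

Here we used $qd_2^{-2r}\le q(d_2L)^{1/2}/n\le t_{d_2}$.

It remains to bound the right side of (B.5). If $L\ge d_1$, then $k_{d_1}\lesssim qL$, and each term is $O(qL/n)$. If $L<d_1$, then $s\lesssim d_1$ and $k_{d_1}\lesssim qd_1$. In this case,

$$n\zeta(\nu_1/n)^{1/2}\lesssim q(d_1\log n)^{1/2}+q^{1/2}d_1,\qquad nt_{d_2}\lesssim q(d_2L)^{1/2}+qL+q^{1/2}d_1.$$

Also $n\zeta^3\lesssim qd_1^{1/2}$, because $qd_1^2\lesssim n$. Finally, $q^{1/2}d_1\le qd_1^{1/2}+d_1^{3/2}$ and $d_1^{3/2}\lesssim n^{3/8}$. Substituting the values of $d_1$ and $d_2$ gives $\|R_j\|\lesssim\tau_n$. ∎

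## C. Proof of Theorem 2

**Lemma 2.** *Assume (A1)–(A3) and (2.1). In each half, w.h.p. and for all $j\in\mathcal H$, the singular values of $\Sigma^{1/2}M_j$ lie in $[1/(2\kappa),\kappa^3]$, and $\|W_j\|\asymp(s/n)^{1/2}$. Moreover, let $g_j=\|E_j^\top\gamma\|$ and $Q_j=\langle\hat\gamma_j^{(1)},\hat\gamma_j^{(2)}\rangle$. Uniformly in $j\in\mathcal H$,*

$$|Q_j-g_j^2|=O_P\{g_j(\rho_n+\tau_n)+(\rho_n+\tau_n)^2\}. \tag{C.1}$$

*Proof.* Apply (B.1) at a level $D\in[s,2s)$. Since $qs=o(n)$, we obtain $\|I-E_j^\top\Sigma M_j\|=o(1)$, which gives the bounds on the singular values.

Let $Z_j$ have rows $x_i^\top M_j$, with $i$ in fold 2. Since $s=o(n)$, (A.1) and a net argument show that all singular values of all $Z_j$ are of order $n^{1/2}$ w.h.p. Given the predictors, the Hanson–Wright inequality (Vershynin (2018), Theorem 6.2.1) bounds the probability that a quadratic form $\epsilon^\top F\epsilon$ deviates from its mean by more than $t$ by

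$$2\exp\{-c\min(t^2/\|F\|_F^2,\ t/\|F\|)\}.$$

Taking $F=Z_jZ_j^\top$ gives $\|Z_j^\top\epsilon\|^2\asymp ns$, except with probability $2e^{-cs}$, where $c$ depends only on $\kappa$. If $K_0\ge2/c$, the union bound over $\mathcal H$ tends to zero.

Finally, let the vectors $v_j$ be independent of the half that defines $W_j$. By (A.1), uniformly in $j$,

$$|v_j^\top W_j|=O_P\{\|v_j\|(\ell/n)^{1/2}\}. \tag{C.2}$$

Expand $Q_j$ using Theorem 1. Apply (C.2) to every term that contains some $W_j$, and Cauchy–Schwarz to the others. Since $(s\ell)^{1/2}/n\asymp\rho_n^2$, this proves (C.1). ∎

We use three results collected in Chernozhukov et al. (2023; Theorem 3.1 and Propositions 3.1 and 3.2 of the arXiv version). Consider i.i.d. centered vectors in $\mathbb R^h$ with covariance $\Gamma$, whose coordinates have bounded sub-exponential norms and variances bounded below. Let $G\sim N(0,\Gamma)$ and $\ell'=\log(2hn)$.

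- **(G1)** Over rectangles, the normalized sum of $N$ such vectors differs in law from $G$ by $O\{(\ell'^5/n)^{1/4}\}$.
- **(G2)** $P(t<\|G\|_\infty\le t+y)\lesssim y\ell^{1/2}$ for all $t$ and $y>0$.
- **(G3)** Over rectangles, $N(0,\hat\Gamma)$ and $N(0,\Gamma)$ differ by $O(\ell\,\|\hat\Gamma-\Gamma\|_{\max}^{1/2})$.

Condition (3.1) implies $q\bar b_n=o(\rho_n)$, and hence (2.1), because $\rho_n^2\le b_n$. It also gives $s\lesssim n^{2/9}$ and $qL\ell=o\{(ns)^{1/2}\}$. Consequently,

$$n\zeta^2\ell^2\le s\ell^2+qL\ell(d_1+\ell)=o(n). \tag{C.3}$$

Since $n^{-1/4}\ell\to0$, (3.1) remains true with $\tau_n$ in place of $q\bar b_n$.

*The statistic.* Under $H_0$, $\hat\gamma_j^{(1)}=W_j^{(1)}+R_j^{(1)}$ has norm of order $(s/n)^{1/2}$. The halves are independent, so (C.2) gives

$$\max_jN^{1/2}|\hat u_j^\top R_j^{(2)}|=O_P\big\{(n\ell/s)^{1/2}\tau_n+n\tau_n^2s^{-1/2}\big\}=o_P(\ell^{-1/2}).$$

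Thus $\hat T_j=N^{-1/2}\sum_iz_{ij}\epsilon_i+o_P(\ell^{-1/2})$, uniformly in $j$. Given $\mathcal F$, the vectors $(z_{ij}\epsilon_i)_j$ are i.i.d. and centered, with some covariance $\Gamma$. By Lemma 2 and (A2), they meet the requirements above w.h.p. Hence (G1) and (G2) show that the conditional laws of $\|\hat T\|_\infty$ and $\|G\|_\infty$ have Kolmogorov distance $o_P(1)$.

*The bootstrap.* Given the data, $\hat T_e\sim N(0,\hat\Gamma)$, where

$$\hat\Gamma_{jj'}=N^{-1}\sum_iz_{ij}z_{ij'}(\epsilon_i+\varrho_i-x_i^\top\Delta^{(1)})^2.$$

The cross term with $\epsilon_i$ has conditional mean zero. Therefore $E(\hat\Gamma_{jj'}\mid\mathcal F)=\Gamma_{jj'}+O(\zeta^2)$ w.h.p.

Each summand is a product of four conditionally sub-Gaussian variables. Truncation at $C\ell'^2$ changes no summand w.h.p., and changes each mean by $O(1/n)$. Bernstein's inequality for bounded variables then gives

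$$\|\hat\Gamma-\Gamma\|_{\max}=O_P\{\zeta^2+(\ell'/n)^{1/2}+\ell'^3/n\}=o_P(\ell^{-2}),$$

by (C.3). Now (G3) proves the first claim in part 1).

Let $F_n$ be the continuous distribution function of $\|G\|_\infty$ given $\mathcal F$. We have shown that $F_n(\|\hat T\|_\infty)$ converges in law to the uniform distribution, and that $\sup_\alpha|F_n\{c_B(\alpha)\}-(1-\alpha)|=o_P(1)$. The uniform size statement follows.

*Power.* The bound on $\hat\Gamma$ does not use $H_0$, so $c_B(\alpha)=O_P(\ell^{1/2})$ under alternatives as well. Choose $j\in\mathcal H$ with $\|\gamma_j\|/\rho_n\to\infty$. Since $g_j\ge\|\gamma_j\|-\kappa\rho_n$, (C.1) gives $Q_j=g_j^2\{1+o_P(1)\}$. Also $\|\hat\gamma_j^{(1)}\|\lesssim g_j+(s/n)^{1/2}$ w.h.p. Therefore, w.h.p.,

$$\hat T_j\gtrsim\min(n^{1/2}g_j,\ ng_j^2s^{-1/2})\gg\ell^{1/2}.\qquad∎$$

## D. Proof of Theorem 3

For part 1), reject when $\max_jQ_j>C(\rho_n+\tau_n)^2$. By (C.1), both error probabilities are eventually below $1/4$ if $C$ is large and the separation is a sufficiently large multiple of $\rho_n+\tau_n$. Since $n^{-5/8}=o(\rho_n)$, the claim follows.

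The lower bounds use the chi-square method for mixtures (Ingster and Suslina (2003)). The second construction adapts the hidden-support idea of Cai and Guo (2017).

*A Gaussian family.* Let $w$ and $Z$ be disjoint collections of scores. Take $w$, $Y$, and $Z^0$ independent and standard normal, and set

$$Z=Vw-\lambda Y+Z^0,\qquad\|V\|\le2,\quad\|\lambda\|\le1. \tag{D.1}$$

All other scores are independent and standard normal. Then

$$E(Y\mid w,Z)=\{(V^\top\lambda)^\top w-\lambda^\top Z\}/(1+\|\lambda\|^2).$$

The error variance lies in $[1/2,1]$, and the eigenvalues of the score covariance lie in $[1/9,18]$. Thus (A1) and (A2) hold, and $\lambda=0$ gives a null distribution.

Write $\mathbf W$ and $\mathbf Y$ for the $n$ observations of $w$ and $Y$. Their law does not depend on $(V,\lambda)$, so we compute divergences given them.

We need one elementary bound. Let $y=o(n)$, $0<c\le1$, $a=c\{y/n+(\sqrt y/n)^{4r/(4r+1)}\}$, and $k=\lfloor a^{-1/(2r)}\rfloor$. Considering which term of $a$ is larger gives

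$$\cosh(3na/k)^k\le\exp\{\min(3na,\ 9n^2a^2/k)\}\le e^{Ccy}. \tag{D.2}$$

*First construction: no nuisance.* Take $y=\ell$, so that $a=c\rho_n^2$, and omit $w$. Let $Z$ be the first $k$ scores of a uniformly chosen predictor in $\mathcal H$. Give $\lambda$ independent symmetric entries $\pm(a/k)^{1/2}$. Then (A3) holds, and the signal has norm at least $a^{1/2}/2$.

On the event $\|\mathbf Y\|^2\le3n$, the chi-square divergence from the null $\lambda=0$ is at most $(e^{Cc\ell}-1)/h\le2Cc$, for small $c$. Hence $\rho_n^*\gtrsim\rho_n$.

*Second construction: hidden confounders.* Take $y=L$ and $q_0=q-1$. Let $w=\xi_{j1}$ for one $j\in\mathcal H$. From the other predictors, form $q_0$ disjoint groups of size $m=\lfloor(p-1)/q_0\rfloor$, and choose one predictor uniformly in each group. Let $V=\lambda$ have independent symmetric entries $\pm(a/k)^{1/2}$ on the first $k$ scores of the chosen predictors, and zeros elsewhere.

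By (2.1), $\|\lambda\|^2=q_0a\to0$. Thus (A3) holds and $\gamma_{j1}\ge q_0a/2$. Take $V=\lambda=0$ as the null, and let $\tilde\lambda$ be an independent copy of $\lambda$. On the event $\|\mathbf W-\mathbf Y\|^2\le3n$, (D.2) gives

$$1+\chi^2=E\exp(\|\mathbf W-\mathbf Y\|^2\lambda^\top\tilde\lambda)\le(1+e^{CcL}/m)^{q_0}.$$

Since $q_0/m\lesssim p^{-3/4}$ and $L\le(5/4)\log p$, this tends to one for small $c$. Part 2) follows.

*Third construction: dense confounding.* By part 2) and passage to subsequences, it suffices to prove part 3) when

$$qL/n=O(\rho_n),\qquad qn^{-1+1/(4r)}/\rho_n\to\infty.$$

In particular, $L=o(n^{1/(4r)})$. Fix any $C_*>0$, on which constants may now depend. Put $\theta=C_*\rho_n$, $k=\lfloor\theta^{-1/r}\rfloor$, and $d=\lfloor n^{1/(2r)}\rfloor$. Then

$$n^2\theta^4/k\asymp\ell,\qquad\ell=o(k),\qquad k+n\theta^2=o(d),\qquad q_0^2d/(n\theta)^2\to\infty.$$

Let $m$ be the geometric mean of $n/(q_0d)$ and $q_0/(n\theta^2)$, rounded up, and put $G=mq_0d$. Then

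$$\mu:=n\theta^2m/q_0\to0,\qquad n/G\to0.$$

Form $h'=\min(h,\lfloor p/n^2\rfloor)$ disjoint modules. Each consists of one predictor in $\mathcal H$ and $q_0$ groups of $m$ further predictors. This is possible because $mq_0=o(n)$. Note that $\log(2h')\asymp\ell$.

In each module, let $w$ be the first $k$ scores of the distinguished predictor, and let $Z$ consist of the first $d$ scores of the others. Use (D.1) in every module, with a common $Y$ and independent $G\times k$ matrices $V$ having i.i.d. $N(0,1/G)$ entries.

Under the null, every $\lambda$ is zero. Under the alternative, choose uniformly a module, a vector $u\in\{\pm k^{-1/2}\}^k$, and one predictor in each group of that module. For each chosen predictor $g$, put $\lambda_g=\theta mV_gu$, where $V_g$ is its $d\times k$ block. All other entries of $\lambda$ vanish.

W.h.p., every $V$ has norm at most 2, and every $V_g^\top V_g$ has spectrum in $[1/(2mq_0),\,2/(mq_0)]$. On this event,

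$$\|\lambda_g\|^2\le2\mu/n\le d^{-2r},\qquad\|\lambda\|\le1,\qquad\theta/2\le\|V^\top\lambda\|\le2\theta.$$

Thus (A1)–(A3) hold, and the alternative has separation at least $\theta/4$. Conditioning the priors on this event changes total variation by $o(1)$, so we work with the unconditioned priors.

Consider one module. Given $\mathbf W$, $\mathbf Y$, $u$, and the chosen predictors, the $G$ data columns of $Z$ are independent centered Gaussian vectors. Inactive and active columns have covariances, respectively,

$$\Omega_0=I+\mathbf W\mathbf W^\top/G,\qquad\Omega_u=I+(\mathbf W-\theta m\mathbf Yu^\top)(\mathbf W-\theta m\mathbf Yu^\top)^\top/G.$$

Since $\ell=o(k)$, w.h.p. all modules satisfy

$$\|\mathbf Y\|^2\le2n,\qquad\|\mathbf W\|^2\le2n,\qquad\|\mathbf W^\top\Omega_0^{-1}\mathbf Y\|^2\lesssim nk.$$

Put $\mathbf y=\Omega_0^{-1/2}\mathbf Y$, $f_u=\Omega_0^{-1/2}\mathbf Wu$, $a_1=\theta m/G$, and $a_2=\theta^2m^2/G$. Then $a_1^2n^2=(n/G)\mu/d$ and $a_2n=\mu/d$. The matrix

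$$F_u:=\Omega_0^{-1/2}\Omega_u\Omega_0^{-1/2}-I=-a_1(\mathbf yf_u^\top+f_u\mathbf y^\top)+a_2\mathbf y\mathbf y^\top$$

therefore has $\|F_u\|_F^2\lesssim\mu/d$.

For one column, the null expectation of the product of the likelihood ratios for $u$ and $\tilde u$ is $\psi=\det(I-F_uF_{\tilde u})^{-1/2}$. Use $-\log\det(I-F)\le\mathrm{tr}F+\|F\|_F^2$ for $\|F\|\le1/2$, together with $|\mathbf y^\top f_u|\lesssim(nk)^{1/2}$. This gives

$$\log\psi\le a_1^2\|\mathbf y\|^2f_u^\top f_{\tilde u}+C(a_1^2nk+\mu^2/d^2).$$

Hence, for a matrix $J$ that does not depend on $(u,\tilde u)$ and has $\|J\|\le4n/G$,

$$d\log\psi\le\mu\{|u^\top J\tilde u|+C(k/n+1/d)\}=o(1).$$

In each group, two independent draws select the same predictor with probability $1/m$. The second moment of the module's likelihood ratio is thus

$$E_{u,\tilde u}\{1+(\psi^d-1)/m\}^{q_0}\le e^{o(1)}E_{u,\tilde u}\exp(2n\theta^2|u^\top J\tilde u|).$$

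Here we used $q_0\mu/m=n\theta^2$ and $n\theta^2(k/n+1/d)\to0$. Given $\tilde u$, the variable $2n\theta^2u^\top J\tilde u$ is sub-Gaussian with variance proxy

$$v=64n^2\theta^4(n/G)^2/k=o(\ell).$$

For every $t\ge1$, the last expectation is at most $(2e^{t^2v/2})^{1/t}$. Taking $t=\max(1,v^{-1/2})$ bounds it by $e^{o(\ell)}$.

Under the null, and given $\mathbf Y$ and all $\mathbf W$, the likelihood ratios of the modules are independent with mean one. The chi-square divergence of their average is therefore at most $(e^{o(\ell)}-1)/h'\to0$. Hence $\rho_n^*\ge C_*\rho_n/4$ eventually. Since $C_*$ is arbitrary, part 3) follows. ∎
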